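\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{On recovering the distribution of the recurrence coefficients from the zeros of a random orthogonal polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P_{n+1}(z)=zP_n(z)-a_nP_{n-1}(z)$, $P_0=1$, $P_1=z$, where the $a_n$ are i.i.d.\ with an unknown distribution $\mu$ on $[1/2,2]$. L\'opez-Garc\'ia and Prokhorov expressed the moments of $\mu$ through those of the limiting zero distribution, so the zeros determine $\mu$ in the limit. We prove that, uniformly in $\mu$, no method of recovery from $P_n$ is more accurate than a fixed power of $1/\log n$, even if all zeros are known exactly. For each large $n$ we construct two distributions at Wasserstein distance at least $c(\log n)^{-14}$ for which the laws of $P_n$ differ by at most $1/n$ in total variation. Inversion of moments attains the error $O(\log\log n/\log n)$. We also show that a uniform error $\eta$ in the limiting distribution function of the zeros causes a worst-case error of order $1/\log(1/\eta)$ in $\mu$, up to a factor $\log\log(1/\eta)$. The main proof deforms the isospectral manifold of a Jacobi matrix into the complex domain, and controls the deformation by localization of the eigenvectors.
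\end{abstract}

\section{Introduction}

Let $\mathcal M$ be the set of Borel probability measures on $[1/2,2]$. Given $\mu\in\mathcal M$, draw $a_1,a_2,\ldots$ independently from $\mu$ and put
\begin{equation}\label{rec}
P_0(z)=1,\qquad P_1(z)=z,\qquad P_{n+1}(z)=zP_n(z)-a_nP_{n-1}(z),\quad n\ge1.
\end{equation}
Then $P_n$ is the characteristic polynomial of
\[
J_n=\begin{pmatrix}
0&\sqrt{a_1}\\
\sqrt{a_1}&0&\ddots\\
&\ddots&\ddots&\sqrt{a_{n-1}}\\
&&\sqrt{a_{n-1}}&0
\end{pmatrix}.
\]
Its zeros are simple and form a symmetric subset of $[-\sqrt8,\sqrt8]$. Write $\sigma_n$ for their normalized counting measure.

L\'opez-Garc\'ia and Prokhorov \cite{LP} studied the weak limit $\sigma^\mu$ of $\E\sigma_n$ through the moments
\[
m_k(\mu):=\int x^k\,d\mu(x),\qquad \omega_k(\mu):=\int x^{2k}\,d\sigma^\mu(x).
\]
Their Theorem 4.3 writes $m_k$ as a polynomial in $\omega_1,\ldots,\omega_k$, whose coefficients are sums over colored trees. In particular $\sigma^\mu$ determines $\mu\in\mathcal M$. The purpose of this work is to find out how accurate this inversion, or any substitute for it, can be.

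For probability measures on $\R$, let $\dW$ and $\dK$ be the $L^1$ and the uniform distance between the distribution functions (the Wasserstein and Kolmogorov distances). Let $\dTV$ be the total variation distance, that is, the largest difference between the probabilities of an event. We denote by $\Pi_n^\mu$ the law of the random polynomial $P_n$. The letters $c,C$ stand for positive absolute constants that may change from line to line.

The pair $(P_{n-1},P_n)$ determines $a_1,\ldots,a_{n-1}$ by the Euclidean algorithm, and therefore gives $\mu$ with expected error $O(n^{-1/2})$ in $\dW$. One might expect a similar rate from $P_n$ alone, which still contains $\lfloor n/2\rfloor$ exactly known real numbers. Our main result, Theorem~\ref{theo:main}, shows that this is false. For each large $n$ there are $\mu,\nu\in\mathcal M$, depending on $n$, such that
\begin{equation}\label{intro:main}
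\dW(\mu,\nu)\ge\frac{c}{(\log n)^{14}},\qquad \dTV(\Pi_n^\mu,\Pi_n^\nu)\le\frac1n.
\end{equation}
To describe the resulting rates, set
\begin{align*}
\mathcal R_n&:=\inf_{\widehat\mu}\ \sup_{\mu\in\mathcal M}\ \E\,\dW(\widehat\mu(P_n),\mu),\\
\Omega(\eta)&:=\sup\{\dW(\mu,\nu):\ \mu,\nu\in\mathcal M,\ \dK(\sigma^\mu,\sigma^\nu)\le\eta\},
\end{align*}
where $\widehat\mu$ runs over all measurable maps from polynomials to $\mathcal M$. In Theorem~\ref{theo:rates} we prove that, for large $n$ and small $\eta$,
\begin{gather}
\frac{c}{(\log n)^{14}}\le\mathcal R_n\le C\,\frac{\log\log n}{\log n},\label{intro:risk}\\
\frac{c}{\log(1/\eta)}\le\Omega(\eta)\le C\,\frac{\log\log(1/\eta)}{\log(1/\eta)}.\label{intro:mod}
\end{gather}
Both upper bounds come from the moment relations of \cite{LP}. Thus, when the datum is an approximation of $\sigma^\mu$, inversion of moments is optimal up to a double logarithm. When the datum is $P_n$, at most the power of the logarithm can be improved. We do not determine that power, and we do not expect $14$ to be sharp.

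Several earlier works are close to ours. The model goes back to Dyson \cite{Dy}, who solved it for gamma distributed coefficients. Popescu \cite{Pop} computed limiting moments for general tridiagonal models, and Babet and Popescu \cite{BP} obtained the limit under a second moment assumption. Paul, Schuster and Alicea \cite{PSA} recover the moments of a disorder distribution, order by order, from spectral moments of spin systems. The passage from approximate moments to $\dW$ that we use is that of Kong and Valiant \cite{KV}, and Jin, Musco, Sidford and Singh \cite{JMSS} showed that it requires exponentially accurate moments. That result says nothing about procedures which use the individual zeros. We know of no earlier lower bound of logarithmic type for $\mathcal R_n$ or $\Omega$. Rapidly oscillating perturbations are the usual source of such bounds in deconvolution \cite{Fan}; see also \cite{Man} for exponential instability in another inverse problem. The difficulty in \eqref{intro:main} is that there is no observation noise to hide the oscillation. All the smoothing has to come from the set of matrices with a given spectrum.

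The paper is organized in the following way. Section~\ref{sec:coord} describes coordinates on this set and their analytic continuation, with bounds independent of $n$. In Section~\ref{sec:eig} we define the two distributions and study the eigenvectors of $J_n$. Section~\ref{sec:osc} contains the proof of \eqref{intro:main}, and Section~\ref{sec:rates} those of \eqref{intro:risk} and \eqref{intro:mod}. Two standard lemmas are placed in an appendix.

\section{Isospectral coordinates and associated determinants}\label{sec:coord}

In this section $n\ge2$ is fixed, $J=J_n$, and the $a_j$ are arbitrary positive numbers. We write $|\cdot|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\HS}$ for the Euclidean, maximum and Hilbert--Schmidt norms.

\subsection{The coordinates}

We add a variable $a_0>0$, which does not enter $J$, and put $x_j:=\log a_j$ for $0\le j\le n-1$. Let $\lambda_1<\cdots<\lambda_p$, $p=\lceil n/2\rceil$, be the nonnegative eigenvalues of $J$, and let $y$ be the list of the positive ones. Knowing $y$ is the same as knowing $P_n$. Sums over $\lambda$ run over the eigenvalues of $J$, and $\psi_\lambda$ is a real unit eigenvector. Note that $\psi_{-\lambda}(j)^2=\psi_\lambda(j)^2$. Define $t\in\R^p$ by
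\[
e^{t_k}:=a_0\,\psi_{\lambda_k}(1)^2 .
\]
For $z\in\mathbb C^p$ we write $z_\lambda:=z_k$ when $|\lambda|=\lambda_k$.

By the classical correspondence between Jacobi matrices and finitely supported measures, $x\mapsto(y,t)$ is a diffeomorphism of $\R^n$ onto $\{0<y_1<\cdots<y_{\lfloor n/2\rfloor}\}\times\R^p$. These are the variables in which Moser \cite{Mos} linearized the Kac--van Moerbeke lattice. The inverse map is given by Hankel determinants. Put $D_0:=1$ and
\[
D_j:=\det\Big(\sum_\lambda e^{t_\lambda}\lambda^{r+s}\Big)_{r,s=0}^{j-1},\qquad h_j:=\log\frac{D_j}{D_{j-1}},\qquad 1\le j\le n.
\]
Then $e^{h_j}=\sum_\lambda e^{t_\lambda}P_{j-1}(\lambda)^2=a_0a_1\cdots a_{j-1}$, so that
\begin{equation}\label{xh}
x_0=h_1,\qquad x_j=h_{j+1}-h_j,\quad 1\le j\le n-1.
\end{equation}
We regard all these quantities as functions of $t$ with $y$ fixed; $\partial_k$ and $\nabla$ refer to $t$.

Let $\psi_\lambda^{[j]}\in\R^j$ consist of the first $j$ components of $\psi_\lambda$. Up to a sign independent of $r$, we have $\psi_\lambda(r)=e^{(t_\lambda-h_r)/2}P_{r-1}(\lambda)$. Passing from monomials to orthonormal polynomials gives, for $z\in\mathbb C^p$,
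\begin{equation}\label{detratio}
\frac{D_j(t+z)}{D_j(t)}=\det\Big(I_j+\sum_\lambda(e^{z_\lambda}-1)\,\psi_\lambda^{[j]}(\psi_\lambda^{[j]})^{T}\Big),
\end{equation}
where the eigenvectors are those at the point $t$. Set
\[
M_{j,k}:=\sum_{|\lambda|=\lambda_k}|\psi_\lambda^{[j]}|^2,\qquad M_{0,k}:=0.
\]

\begin{lemma}\label{lem:deriv}
We have $\partial_kh_j=\sum_{|\lambda|=\lambda_k}\psi_\lambda(j)^2$ and $|\nabla M_{j,k}|\le2M_{j,k}$.
\end{lemma}
\begin{proof}
Up to terms of third order in $z$, the logarithm of \eqref{detratio} is
\[
\sum_\lambda\Big(z_\lambda+\frac{z_\lambda^2}{2}\Big)|\psi_\lambda^{[j]}|^2-\frac12\sum_{\lambda,\lambda'}z_\lambda z_{\lambda'}\langle\psi_\lambda^{[j]},\psi_{\lambda'}^{[j]}\rangle^2 .
\]
The linear part gives $\partial_k\log D_j=M_{j,k}$, hence the first claim. Since $\sum_{\lambda'}\langle\psi_\lambda^{[j]},\psi_{\lambda'}^{[j]}\rangle^2=|\psi_\lambda^{[j]}|^2$, the quadratic part gives $\sum_l|\partial_lM_{j,k}|\le2M_{j,k}$.
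\end{proof}

Jacobians of this kind are known explicitly, see \cite{DF}. We need only the following property.

\begin{lemma}\label{lem:jac}
We have $dx=q(y)\,dy\,dt$, with $q$ independent of $t$.
\end{lemma}
\begin{proof}
Write $dx=q(y,t)\,dy\,dt$. The linear map $x\mapsto h$ has determinant one. By Lemma~\ref{lem:deriv}, the vector field $\sum_k\lambda_k^{2r}\partial_k$ has components $J^{2r}(j,j)$ in the coordinates $h_j$. For $r=0$ it is constant. For $r\ge1$ put $T=\Tr(J^{2r})/(2r)$, $\delta_j=\partial/\partial x_j$ and $\delta_n=0$. Then
\[
J^{2r}(j,j)=(\delta_{j-1}+\delta_j)T,\qquad \partial/\partial h_j=\delta_{j-1}-\delta_j .
\]
The divergence of the field is therefore $\sum_{j=1}^n(\delta_{j-1}^2-\delta_j^2)T=\delta_0^2T=0$. It follows that $\sum_k\lambda_k^{2r}\partial_kq=0$ for all $r\ge0$. The numbers $\lambda_k^2$ are distinct, so $\nabla q=0$.
\end{proof}

\subsection{Analytic continuation}

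\begin{lemma}\label{lem:analytic}
For fixed $y$, each $h_j$ extends holomorphically to the tube $\{\|\Im z\|_\infty<\pi/2\}$, where $|\Im h_j|<\pi/2$. For $t\in\R^p$ and $z\in\mathbb C^p$ with $\|z\|_\infty\le1$,
\begin{gather}
|h_j(t+z)-h_j(t)|\le C\|z\|_\infty,\qquad |h_j(t+z)-h_j(t)-z\cdot\nabla h_j(t)|\le C\|z\|_\infty^2,\label{taylor}\\
\|\nabla^2h_j(t)\|_{\HS}\le C.\label{hess}
\end{gather}
\end{lemma}
\begin{proof}
In the tube, $\Re e^{z_\lambda}>0$. Hence the $j\times j$ Hankel matrix $A$ satisfies $\Re(u^*Au)>0$ for $u\ne0$. So $A$ is invertible and $A^{-1}$ has the same property. Its last diagonal entry, $D_{j-1}/D_j$, thus has positive real part, and we define $h_j$ by the principal logarithm.

If $\|z\|_\infty=1$, the function $\xi\mapsto h_j(t+\xi z)-h_j(t)$ has imaginary part bounded by $\pi/2$ in $|\xi|<\pi/2$. Its $r$th Taylor coefficient is then at most $\pi(2/\pi)^r$ in modulus, which proves \eqref{taylor}. By polarization, $|\langle u,\nabla^2h_j\,v\rangle|\le C$ for $u,v\in\{-1,1\}^p$. Averaging the square over all such $u,v$ gives \eqref{hess}.
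\end{proof}

\section{The distributions $\gamma$, $\widetilde\gamma$, and associated eigenvectors}\label{sec:eig}

In this section and the next, $\ell$ is a sufficiently large integer, $\ell^6\le n\le e^\ell$, and
\begin{equation}\label{param}
\theta:=\ell^3,\qquad L:=1000\,\ell^4,\qquad \varepsilon:=\frac1{10L},\qquad N:=C_0\,\ell^{10}.
\end{equation}
The absolute constant $C_0\ge1$ is fixed at the end of the proof of Proposition~\ref{prop:osc}. No constant appearing before that point depends on it, except the lower threshold for $\ell$.

Let $\gamma$ be the gamma distribution with shape $\theta$ and mean $1$. This is Dyson's solvable case, and its products are the Gibbs measures of the Kac--van Moerbeke (Volterra) lattice, see \cite{GGGM}. If $a$ has law $\gamma$, then $x=\log a$ has the unimodal density
\[
g(x)=\frac{\theta^\theta}{\Gamma(\theta)}\,e^{\theta(x-e^x)}.
\]
Choose $\beta\in\R$ with $\int\cos(Nx+\beta)g(x)\,dx=0$, and define the probability measure
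\[
d\widetilde\gamma(a):=\big(1+\varepsilon\cos(N\log a+\beta)\big)\,d\gamma(a).
\]
The following facts come from Stirling's formula and the Chernoff bound. Under $\gamma$ and under $\widetilde\gamma$, the densities of $a$ and of $x$ are at most $\sqrt\theta$, and
\begin{equation}\label{tail}
\Prob(|x|>10/\ell)\le e^{-40\ell}.
\end{equation}
Under $\gamma$ we have $\E e^{sx}=\theta^{-s}\Gamma(\theta+s)/\Gamma(\theta)$, and as $\ell\to\infty$,
\begin{equation}\label{mom}
\E x=O(\theta^{-1}),\qquad \theta\,\E x^2\to1,\qquad \E e^{2\sqrt\theta|x|}=O(1).
\end{equation}

Throughout this section, $a_1,\ldots,a_{n-1}$ are independent and each has law $\gamma$ or $\widetilde\gamma$, in any arrangement. This assumption is invariant under the reversal $a_j\mapsto a_{n-j}$. Let $\mathcal A$ be the event that $|x_j|\le10/\ell$ for $1\le j<n$. It fails with probability at most $e^{-39\ell}$. We work with eigenvalues in the set
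\[
\mathcal I:=\{E\in\R:\ E^2(4-E^2)\ge1/\ell\}\subset(-2,2).
\]

\subsection{Localization}

Localization for off-diagonal disorder is well known \cite{DSS}. We need explicit dependence on $\ell$, so we give a proof. It combines a weak disorder expansion in the manner of Pastur and Figotin \cite{PF} with a change of variables in the manner of Kunz and Souillard \cite{KS}.

For $E\in\R$ define $v_j=v_j(E)\in\R^2\setminus\{0\}$ by
\[
v_1=\binom10,\qquad v_{j+1}=\begin{pmatrix}e^{-x_j/2}&0\\0&e^{x_j/2}\end{pmatrix}\begin{pmatrix}E&-1\\1&0\end{pmatrix}v_j .
\]
The vector $v_j$ depends only on $a_1,\ldots,a_{j-1}$. For an eigenvalue $\lambda$, with $\psi_\lambda(0):=0$,
\begin{equation}\label{vpsi}
\psi_\lambda(1)\,v_j(\lambda)=\big(\psi_\lambda(j),\ \sqrt{a_{j-1}}\,\psi_\lambda(j-1)\big)^T .
\end{equation}

\begin{lemma}\label{lem:growth}
For $E\in\mathcal I$ and $1\le i\le j\le n$ we have $\E(|v_i|/|v_j|)\le C\sqrt\ell\,e^{-(j-i)/(25\theta)}$.
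\end{lemma}
\begin{proof}
Write $E=2\cos\phi$, $0<\phi<\pi$. Then $|\sin2\phi|\ge1/(2\sqrt\ell)$, and $\kappa:=1/\sin\phi$ lies in $[1,4\sqrt\ell]$. Let $R$ be the rotation by $\phi$, and let
\[
S=\begin{pmatrix}1&-\cos\phi\\0&\sin\phi\end{pmatrix},\qquad Y=\begin{pmatrix}-1/2&-\cot\phi\\0&1/2\end{pmatrix}.
\]
A computation gives $Sv_{j+1}=e^{x_jY}RSv_j$, $Y^2=I/4$ and $\|Y\|\le\kappa$. For a unit vector $w$ with argument $\vartheta$,
\[
|e^{xY}w|^{-1}=1-x\langle w,Yw\rangle+\frac{x^2}2\Big(3\langle w,Yw\rangle^2-|Yw|^2-\frac14\Big)+O(\kappa^3|x|^3e^{\kappa|x|}).
\]
The averages over $\vartheta$ of $\langle w,Yw\rangle$, of its square, and of $|Yw|^2$ are $0$, $\kappa^2/8$ and $\kappa^2/2-1/4$. Put $\chi:=\kappa^2/(16\theta)\le\ell^{-2}$. By \eqref{mom}, under $\gamma$,
\[
\E|e^{xY}w|^{-1}=1-\chi+Q(\vartheta)+o(\chi),
\]
uniformly in $E$ and $w$. Here $Q$ is a real trigonometric polynomial with frequencies $\pm2,\pm4$ and coefficients $O(\chi)$.

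Both $|e^{2\ii\phi}-1|$ and $|e^{4\ii\phi}-1|$ are at least $1/(2\sqrt\ell)$. So $U(\vartheta-\phi)-U(\vartheta)=Q(\vartheta)$ has a solution $U$ with the same frequencies and coefficients $O(\ell^{-3/2})$. Define $F(w):=(1+U(\arg w))/|w|$ for $w\ne0$. By Taylor's formula and \eqref{mom}, the term containing $U$ contributes $U(\vartheta)+O(\ell^{-3/2}\chi)$ to $\E F(e^{xY}w)$ when $|w|=1$. Therefore
\[
\E F(e^{xY}w)=F(R^{-1}w)-\chi+o(\chi)\le\Big(1-\frac1{20\theta}\Big)F(R^{-1}w).
\]
By homogeneity the resulting inequality holds for all $w\neq0$. Under $\widetilde\gamma$ we lose at most a factor $1+\varepsilon$, and $\varepsilon=o(1/\theta)$. Iterating, we get $\E\big(F(Sv_j)/F(Sv_i)\big)\le e^{-(j-i)/(25\theta)}$. Finally, $|v_i|/|v_j|\le C\kappa\,F(Sv_j)/F(Sv_i)$, because $\|S\|\,\|S^{-1}\|\le C\kappa$.
\end{proof}

\begin{proposition}\label{prop:loc}
With probability at least $1-e^{-10\ell}$, each eigenvalue $\lambda\in\mathcal I$ has an index $j(\lambda)$ such that $|\psi_\lambda(i)|\le e^{-10\ell}$ whenever $|i-j(\lambda)|>L$.
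\end{proposition}
\begin{proof}
For $1\le j<n$ and $E\in\mathcal I$, consider the event that $|v_i(E)|>e^{-20\ell}|v_j(E)|$ for some $i\le j-L$. Let $\mathcal B_j(E)$ be its union with the same event for the reversed sequence, with $n-j$ in place of $j$. Then $\mathcal B_j(E)$ does not involve $a_j$. Since $L/(25\theta)=40\ell$, Lemma~\ref{lem:growth} and Markov's inequality give $\Prob(\mathcal B_j(E))\le e^{-18\ell}$.

Fix all coefficients except $a_j$. The value $P_n(E)$ is an affine function of $a_j$, nonconstant for all but finitely many $E$. So almost every $E$ is an eigenvalue for at most one value of $x_j$. Changing variables from $x_j$ to $E$ along each eigenvalue branch, we find
\[
\int_\R\sum_{\lambda\in\mathcal I}\Big|\frac{\partial\lambda}{\partial x_j}\Big|\mathbf 1_{\mathcal B_j(\lambda)}\,dx_j\le\int_{\mathcal I}\mathbf 1_{\mathcal B_j(E)}\,dE .
\]
The density of $x_j$ is at most $\sqrt\theta$, so
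\[
\E\sum_j\sum_{\lambda\in\mathcal I}\Big|\frac{\partial\lambda}{\partial x_j}\Big|\mathbf 1_{\mathcal B_j(\lambda)}\le4n\sqrt\theta\,e^{-18\ell}.
\]
Hence, except with probability $e^{-14\ell}$, $\mathcal B_j(\lambda)$ fails for all $j$ and $\lambda\in\mathcal I$ with $|\partial\lambda/\partial x_j|\ge e^{-2\ell}$.

By scaling, $\sum_j\partial\lambda/\partial x_j=\lambda/2$, and $|\lambda|\ge1/(2\sqrt\ell)$ on $\mathcal I$. So each $\lambda\in\mathcal I$ has such an index $j=j(\lambda)$. On $\mathcal A$ the vector \eqref{vpsi} has norm at most $2$. The failure of $\mathcal B_j(\lambda)$ then gives $|\psi_\lambda(i)|\le2e^{-20\ell}$ for $i\le j-L$ and for $i\ge j+1+L$.
\end{proof}

\subsection{A lower bound for isospectral gradients}

A \emph{cluster} is a nonempty set $B\subset\{1,\ldots,n-1\}$ whose consecutive elements differ by at most $3L$. Given a cluster $B$ and signs $s_j=\pm1$, $j\in B$, define
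\begin{equation}\label{defG}
d=d(B):=\max(\min B-3L,\,0),\qquad \Phi:=\sum_{j\in B}s_jx_j,\qquad G:=\sum_{k=1}^p\frac{(\partial_k\Phi)^2}{1+e^{5\ell}M_{d,k}}.
\end{equation}
Thus $G$ measures how fast $\Phi$ can be changed while the spectrum stays fixed and the first $d-1$ coefficients barely move. By \eqref{xh} and Lemma~\ref{lem:deriv},
\begin{equation}\label{zeta}
\partial_k\Phi=\sum_{|\lambda|=\lambda_k}\zeta(\lambda),\qquad \zeta(\lambda):=\sum_{j\in B}s_j\big(\psi_\lambda(j+1)^2-\psi_\lambda(j)^2\big).
\end{equation}
The function $\zeta$ is even, $|\zeta|\le2$, and $\sum_\lambda|\zeta(\lambda)|\le2|B|$. Note that $G$ does not depend on $a_0$.

\begin{proposition}\label{prop:grad}
If $|B|\le4\ell$, then $G\ge c\,\ell^{-8}$ with probability at least $1-e^{-9\ell}$.
\end{proposition}
\begin{proof}
We first show that, except with probability $2e^{-10\ell}$,
\begin{equation}\label{l1}
\sum_{\lambda\in\mathcal I}|\zeta(\lambda)|\ge c\,\ell^{-3/2}.
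\end{equation}
This claim is invariant under reversal. The diameter of $B$ is at most $12\ell L=o(n)$, so we may assume that $m:=\max B$ satisfies $m+10\ell+6\le n-1$.

On $\mathcal A$ the spectrum lies in $\mathcal J:=[-2e^{5/\ell},2e^{5/\ell}]$. Let $T_k$ be the monic Chebyshev polynomial of degree $k$ for $\mathcal J$, so that $|T_k|\le2e^{5k/\ell}$ there. For $7\le r\le10\ell+6$ put
\[
f_r(E):=E^6(E^2-4)^3\,T_{2r-12}(E).
\]
This polynomial is monic of degree $2r$. It is bounded by $C$ on $\mathcal J$, and by $C\ell^{-3}$ on $\mathcal J\setminus\mathcal I$. Consider
\[
Z_r:=\sum_\lambda f_r(\lambda)\zeta(\lambda)=\sum_{j\in B}s_j\big(f_r(J)(j+1,j+1)-f_r(J)(j,j)\big),
\]
and expand the diagonal entries over closed lattice paths, as in \cite[Section 2.1]{LP}. The paths have length at most $2r$ and start at height at most $m+1$. Exactly one of them reaches height $m+r+1$, and none goes higher. Hence
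\[
Z_r=s_m\,a_{m+1}\cdots a_{m+r}+(\text{a function of }a_1,\ldots,a_{m+r-1}).
\]
Let $\mathcal C_r$ be the event that $|Z_r|\le e^{-102}/(2\sqrt\theta)$ and $a_{m+1}\cdots a_{m+r-1}\ge e^{-101}$. It is determined by $a_1,\ldots,a_{m+r}$. The density of $a_{m+r}$ is at most $\sqrt\theta$, so $\Prob(\mathcal C_r\mid a_1,\ldots,a_{m+r-1})\le1/e$. Thus all $10\ell$ events $\mathcal C_r$ occur with probability at most $e^{-10\ell}$. On $\mathcal A$ the second condition in $\mathcal C_r$ always holds. So, except with probability $2e^{-10\ell}$, the event $\mathcal A$ occurs and some $r$ satisfies
\[
c\,\ell^{-3/2}\le|Z_r|\le C\sum_{\lambda\in\mathcal I}|\zeta(\lambda)|+C\ell^{-3}\cdot8\ell .
\]
This proves \eqref{l1}.

Now assume also the conclusion of Proposition~\ref{prop:loc}. Let $\mathcal N$ be the set of eigenvalues $\lambda\in\mathcal I$ with $\min B-L\le j(\lambda)\le\max B+1+L$. The other eigenvalues in $\mathcal I$ contribute at most $e^{-17\ell}$ to \eqref{l1}. For $\lambda\in\mathcal N$, the sum of $\psi_\lambda(i)^2$ over all $i$ outside $[\min B-2L,\ \max B+1+2L]$ is at most $e^{-19\ell}$. This has two consequences. First, $M_{d,k}\le2e^{-19\ell}$ when $\lambda_k=|\lambda|$. Second, since $\sum_\lambda\psi_\lambda(i)^2=1$ for each $i$, we have $|\mathcal N|\le C\ell L\le C\ell^5$. By the Cauchy--Schwarz inequality,
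\[
G\ge\frac12\sum_{\lambda\in\mathcal N}\zeta(\lambda)^2\ge\frac{c\,\ell^{-3}}{\ell^5}.\qedhere
\]
\end{proof}

\section{Oscillatory integrals and the law of $P_n$}\label{sec:osc}

Write $\E_\gamma$ for the expectation when $a_1,\ldots,a_{n-1}$ are i.i.d.\ with law $\gamma$, and set
\[
\Lambda_d:=\prod_{1\le j<d}\big(1+\varepsilon\cos(Nx_j+\beta)\big).
\]
This is the density that changes the law of $a_1,\ldots,a_{d-1}$ to $\widetilde\gamma$.

In the next proof the contour of integration is pushed along the gradient of the phase, a standard device in analytic stationary phase (see \cite{Sj}). The denominators in \eqref{defG} suppress the directions that would disturb $\Lambda_d$.

\begin{proposition}\label{prop:osc}
Let $B$ be a cluster with $|B|\le4\ell$, and let $d$ and $\Phi$ be as in \eqref{defG}. For every measurable $f$ with $|f|\le1$,
\[
\big|\E_\gamma\big(f(P_n)\,e^{\ii N\Phi}\Lambda_d\big)\big|\le Ce^{-9\ell}.
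\]
\end{proposition}
\begin{proof}
Let $x_0$ be independent of the other variables, with density $1/(\pi\cosh x_0)$. We have $\sum_{j\ge1}a_j=|y|^2$ and $\sum_{j\ge1}x_j=h_n-h_1$. By Lemma~\ref{lem:jac}, the conditional density of $t$ given $y$ is proportional to
\[
w(t):=\frac{e^{\theta(h_n-h_1)}}{\cosh h_1}.
\]
Fix $y$ for which $w$ is integrable, as it is almost surely. By Lemma~\ref{lem:analytic}, $H:=e^{\ii N\Phi}\Lambda_d\,w$ is holomorphic in the tube. Let $\rho:=c_1/\ell$, with $c_1$ a small absolute constant, and define a smooth real vector field $V$ on $\R^p$ by
\[
V_k:=\frac{\rho\,\partial_k\Phi}{1+e^{5\ell}M_{d,k}} .
\]
From \eqref{defG} and \eqref{zeta},
\[
\|V\|_\infty\le4\rho,\qquad V\cdot\nabla\Phi=\rho G,\qquad \|V\|_\infty^2\le\rho^2G .
\]
A shift of $t$ by $\ii s$, with $\|s\|_\infty\le4\rho$, moves each $h_j$ by at most $1$, according to \eqref{taylor}. Also $|\cosh(h+z)|\ge c\cosh h$ for real $h$ and $|z|\le1$. So $|H(t+\ii s)|/w(t)$ is bounded in $t$ and $s$, and Lemma~\ref{lem:contour} gives
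\begin{equation}\label{shift}
\int H(t)\,dt=\int H(t+\ii V)\det(I+\ii\nabla V)\,dt .
\end{equation}
We bound the four factors on the right at every point $t$.

\begin{itemize}
\item[1)] \emph{The phase.} The function $\Phi$ is a signed sum of at most $8\ell$ of the $h_j$. By \eqref{taylor}, if $c_1$ is small enough,
\[
\Im\Phi(t+\ii V)\ge\rho G-C\ell\rho^2G\ge\rho G/2 .
\]

\item[2)] \emph{The density.} The linear term in \eqref{taylor} is purely imaginary for $z=\ii V$. Hence $|w(t+\ii V)|\le Ce^{C\theta\rho^2G}w(t)$.

\item[3)] \emph{The factor $\Lambda_d$.} Take $j\le d$ and $z=\ii sV$, $0\le s\le1$, in \eqref{detratio}. The matrix $A$ added there to $I_j$ has trace norm
\[
\|A\|_1\le\sum_k|V_k|M_{d,k}\le4\rho n e^{-5\ell}\le e^{-4\ell}.
\]
We have $|\det(I+A)-1|\le e^{\|A\|_1}-1$. By continuity in $s$, the function $\log D_j=h_1+\cdots+h_j$ changes by at most $Ce^{-4\ell}$ between $t$ and $t+\ii V$. By \eqref{xh}, the same is true of $x_j$ for $j<d$. Each factor of $\Lambda_d$ is at least $1/2$ at $t$, and changes by at most $CNe^{-4\ell}$. There are at most $e^\ell$ factors, so $|\Lambda_d(t+\ii V)|\le2\Lambda_d(t)$.

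\item[4)] \emph{The Jacobian.} Lemma~\ref{lem:deriv} gives $|\nabla V_k|\le\rho\,(|\nabla\partial_k\Phi|+2|\partial_k\Phi|)$. By \eqref{hess} and $\sum_k|\partial_k\Phi|\le8\ell$, we get $\|\nabla V\|_{\HS}\le C\rho\ell\le C$. The matrix $\nabla V$ is real, so Hadamard's inequality yields
\[
|\det(I+\ii\nabla V)|\le\prod_k\big(1+|\nabla V_k|^2\big)^{1/2}\le C .
\]
\end{itemize}

Since $\theta\rho=o(N)$, these bounds and \eqref{shift} give $|\int H\,dt|\le C\int e^{-N\rho G/4}\Lambda_d\,w\,dt$. The value $f(P_n)$ depends only on $y$. Integrating over $y$, we obtain
\[
\big|\E_\gamma\big(f(P_n)e^{\ii N\Phi}\Lambda_d\big)\big|\le C\,\E_\gamma\big(\Lambda_d\,e^{-N\rho G/4}\big).
\]
The last expectation is that of $e^{-N\rho G/4}$ under one of the product laws of Section~\ref{sec:eig}. By Proposition~\ref{prop:grad} and \eqref{param}, it is at most $e^{-9\ell}+e^{-cC_0\ell}$. We fix $C_0$ so that $cC_0\ge9$.
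\end{proof}

\begin{theorem}\label{theo:main}
There is an absolute constant $c>0$ with the following property. For every sufficiently large integer $\ell$ there exist $\mu,\nu\in\mathcal M$ such that $\dW(\mu,\nu)\ge c\,\ell^{-14}$ and
\[
\dTV(\Pi_n^\mu,\Pi_n^\nu)\le e^{-\ell}\qquad\text{for all }n\text{ with }\ell^6\le n\le e^\ell .
\]
\end{theorem}
\begin{proof}
Expand $\Lambda_n-1$ as a sum over the nonempty subsets of $\{1,\ldots,n-1\}$, and group the subsets by their rightmost maximal cluster $B$. The remaining elements form an arbitrary subset of $\{j:1\le j<d(B)\}$. Therefore
\[
\Lambda_n-1=\sum_B\varepsilon^{|B|}\,\Lambda_{d(B)}\prod_{j\in B}\cos(Nx_j+\beta).
\]
There are at most $n(3L)^s$ clusters with $s$ elements, and $3L\varepsilon<1/e$. So $\sum_{|B|=s}\varepsilon^{|B|}\le ne^{-s}$.

Let $|f|\le1$. The product of cosines is an average, over the signs $s_j$, of unimodular multiples of $e^{\ii N\Phi}$. For $|B|\le4\ell$ we apply Proposition~\ref{prop:osc}. For larger $B$ we use only $\Lambda_d\ge0$ and $\E_\gamma\Lambda_d=1$. This gives
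\[
\big|\E_\gamma\big(f(P_n)(\Lambda_n-1)\big)\big|\le Cne^{-9\ell}+ne^{-4\ell}\le2e^{-3\ell}.
\]
So the laws of $P_n$ under $\gamma$ and $\widetilde\gamma$ are within $2e^{-3\ell}$ in total variation. Let $\mu$ and $\nu$ be $\gamma$ and $\widetilde\gamma$ conditioned on $[1/2,2]$. By \eqref{tail}, conditioning changes each law of $P_n$ by at most $e^{-39\ell}$. This proves the bound on $\dTV$.

The function $\varphi(a)=\cos(N\log a+\beta)$ is $2N$-Lipschitz on $[1/2,2]$. Since $\int|g'|\le2\sqrt\theta$, an integration by parts gives
\[
\int\varphi\,d(\widetilde\gamma-\gamma)=\varepsilon\int\varphi^2\,d\gamma=\varepsilon\Big(\frac12+O\Big(\frac{\sqrt\theta}N\Big)\Big).
\]
By \eqref{tail} again, $\int\varphi\,d(\nu-\mu)\ge\varepsilon/4$. Hence $\dW(\mu,\nu)\ge\varepsilon/(8N)\ge c\,\ell^{-14}$.
\end{proof}

Taking $\ell=\lceil\log n\rceil$ gives \eqref{intro:main}. Some lower restriction on $n$ is necessary in the theorem, because $P_2=z^2-a_1$ reveals a sample from the coefficient distribution.

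\section{Rates of recovery}\label{sec:rates}

\subsection{Two distributions with exponentially close limits}

When only $\sigma^\mu$ has to be matched, a much larger perturbation can be hidden. In this subsection $N$ is a free parameter.

\begin{proposition}\label{prop:dos}
For every sufficiently large $N\in2\pi\mathbb N$ there are $\mu,\nu\in\mathcal M$ with
\[
\dW(\mu,\nu)\ge\frac1{8N},\qquad \dK(\sigma^\mu,\sigma^\nu)\le Ce^{-cN}.
\]
\end{proposition}
\begin{proof}
Let $\varphi(s)$ equal $\kappa e^{-N(s-1)^2/2}$ on $[1/2,2]$ and zero elsewhere, where $\kappa\le\sqrt N$ makes $\varphi$ a probability density. The function
\[
\Delta(s):=\frac{\varphi(s)\sin Ns}{3N}
\]
is continuous on $\R$, and $|\Delta'|\le\frac23\varphi$ almost everywhere. Let $\mu$ and $\nu$ have densities $\varphi$ and $\varphi+\Delta'$. For large $N$,
\[
\dW(\mu,\nu)=\int|\Delta|\ge\frac1{3N}\int\varphi(s)\sin^2Ns\,ds\ge\frac1{8N}.
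\]

Fix $0<E\le\sqrt8$, and let $X$ be the number of zeros of $P_n$ in $(E,\infty)$. Changing the laws of the coefficients one at a time, we get
\begin{equation}\label{tele}
\E_\nu X-\E_\mu X=\sum_{j=1}^{n-1}\E\int X\,\Delta'(a_j)\,da_j .
\end{equation}
In the $j$th term, $a_i$ has law $\nu$ for $i<j$ and law $\mu$ for $i>j$.

Put $b_i=P_i(E)/P_{i-1}(E)$, $r_n=E$ and $r_i=E-a_i/r_{i+1}$. Almost surely these numbers are finite and nonzero. Elimination from both ends shows that $EI-J_n$ is congruent to the diagonal matrix with entries
\[
b_1,\ldots,b_j,\quad \frac{Z-a_j}{b_j},\quad r_{j+2},\ldots,r_n,\qquad\text{where }Z:=b_jr_{j+1}.
\]
Now $X$ is the number of negative entries, and only the middle entry involves $a_j$. So the inner integral in \eqref{tele} equals $-\operatorname{sgn}(b_j)\Delta(Z)$. We claim that
\begin{equation}\label{claim}
\big|\E\big(\Delta(Z)\mid a_1,\ldots,a_{j-1}\big)\big|\le Ce^{-cN},\qquad j\le n-4.
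\end{equation}

Let $A:=Eb_j$, which is fixed by the conditioning, and let $\delta:=1/200$. We solve the equation $Z=A\big(1-a_{j+1}/(Er_{j+2})\big)$ for one of the coefficients. If $|A-1|\ge2\delta$, we use
\[
a_{j+1}=\xi\,\chi(Z),\qquad \xi=\frac{Er_{j+2}(A-1)}A,\qquad \chi(Z)=\frac{A-Z}{A-1}.
\]
If $|A-1|<2\delta$, we use
\[
a_{j+3}=\xi\,\chi(Z),\qquad \xi=Er_{j+4},\qquad \chi(Z)=1+\frac{a_{j+2}\,u}{1-E^2u},\qquad u=\frac{A-Z}{A\,a_{j+1}}.
\]
In the second case $|u|\le7\delta$ for $|Z-1|\le\delta$. In both cases $\xi$ and $\chi$ do not depend on the selected coefficient, and $\chi$ is a real M\"obius transformation with $|\chi-1|\le1/2$ on the complex disc $|Z-1|\le\delta$.

Fix all the other coefficients and integrate over the selected one. The region $|Z-1|>\delta/4$ contributes at most $e^{-cN}$, because $|\Delta(Z)|\le e^{-cN}$ there. The remaining part is
\[
\int_{1-\delta/4}^{1+\delta/4}\Delta(Z)\,\varphi(\xi\chi(Z))\,|\xi\chi'(Z)|\,dZ .
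\]
It vanishes unless $|\xi|\le4$. In that case we may remove the truncation in $\varphi$ at a cost $Ce^{-cN}$, and the integral becomes
\[
\pm\frac{\kappa^2}{3N}\,\Im\int_{1-\delta/4}^{1+\delta/4}e^{N(\Psi(Z)+\ii Z)}\,\xi\chi'(Z)\,dZ,\qquad \Psi(Z):=-\frac{(Z-1)^2+(\xi\chi(Z)-1)^2}2 .
\]
By Cauchy's estimates, $|\chi'|$ and $|\Psi''|$ are at most $C$ on $|Z-1|\le\delta/2$. Since $\Psi$ is real on the real axis, for $Z=s+\ii v$ in this disc we have
\[
\Re\big(\Psi(Z)+\ii Z\big)\le-\tfrac12(s-1)^2+Cv^2-v .
\]
Replace the segment by the other three sides of a rectangle above it, of small fixed height. On these sides the last expression is at most $-c$. This proves \eqref{claim}.

It follows that $|\E_\nu X-\E_\mu X|\le Cne^{-cN}+3$. Divide by $n$ and let $n\to\infty$, for $E$ which is not an atom of $\sigma^\mu$ or $\sigma^\nu$. Both measures are symmetric and supported in $[-\sqrt8,\sqrt8]$, so the bound on $\dK$ follows.
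\end{proof}

\subsection{Stability of the moment relations}

We use the following formula from \cite[(3.2) and Theorem 5.2]{LP}:
\begin{equation}\label{omega}
\omega_k=\sum_{\pi}\prod_{i\in\mathbb Z}m_{n_i(\pi)}.
\end{equation}
The sum is over the paths $\pi$ from $0$ to $0$ with $2k$ steps $\pm1$, and $2n_i(\pi)$ is the number of steps between the heights $i$ and $i+1$.

\begin{proposition}\label{prop:stab}
For $\mu,\nu\in\mathcal M$ and every integer $K\ge1$,
\[
\dW(\mu,\nu)\le\frac CK+(CK)^{2K}\max_{1\le k\le K}|\omega_k(\mu)-\omega_k(\nu)| .
\]
\end{proposition}
\begin{proof}
Call the maximum $\delta$, and put $e_k=|m_k(\mu)-m_k(\nu)|$. Two paths in \eqref{omega} contribute $m_k$. For any other path all $n_i$ are less than $k$. Since $m_j\le2^j$, its contributions for $\mu$ and $\nu$ differ by at most $\sum_i2^{k-n_i}e_{n_i}$.

The steps between two given heights alternate in direction. So, for $1\le j<k$, a pair $(\pi,i)$ with $n_i(\pi)=j$ is determined by the direction of the first such step and by the positions and directions of the other $2(k-j)$ steps. There are at most $2(4k)^{2(k-j)}$ such pairs. Hence
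\[
e_k\le\frac\delta2+\sum_{j=1}^{k-1}(32K^2)^{k-j}e_j,\qquad 1\le k\le K.
\]
By induction $e_k\le(64K^2)^k\delta$. Now apply Lemma~\ref{lem:jackson}.
\end{proof}

\begin{theorem}\label{theo:rates}
The bounds \eqref{intro:risk} hold for all sufficiently large $n$, and the bounds \eqref{intro:mod} hold for all sufficiently small $\eta>0$.
\end{theorem}
\begin{proof}
The lower bound in \eqref{intro:mod} is Proposition~\ref{prop:dos} with $N$ of order $\log(1/\eta)$. If $\dK(\sigma^\mu,\sigma^\nu)\le\eta$, integration by parts gives $|\omega_k(\mu)-\omega_k(\nu)|\le2\cdot8^k\eta$. By Proposition~\ref{prop:stab}, $\dW(\mu,\nu)\le C/K+(CK)^{2K}\eta$. For $K=\lfloor\log(1/\eta)/(3\log\log(1/\eta))\rfloor$ the second term is at most $\eta^{1/3}$. This proves \eqref{intro:mod}.

For the lower bound in \eqref{intro:risk} we use Le Cam's two-point argument, with $\mu,\nu$ from \eqref{intro:main}. Integrating the triangle inequality against the minimum of $\Pi_n^\mu$ and $\Pi_n^\nu$, we get for any $\widehat\mu$
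\[
\E_\mu\dW(\widehat\mu,\mu)+\E_\nu\dW(\widehat\mu,\nu)\ge\big(1-\dTV(\Pi_n^\mu,\Pi_n^\nu)\big)\,\dW(\mu,\nu)\ge\frac c{(\log n)^{14}} .
\]

For the upper bound let $\widehat\omega_k:=\int x^{2k}d\sigma_n=\frac1n\sum_iJ_n^{2k}(i,i)$, which is a function of $P_n$. The $i$th entry lies in $[0,8^k]$ and depends only on those $a_j$ with $i-k\le j<i+k$. Its mean is $\omega_k(\mu)$ when $k<i\le n-k$. Therefore
\[
\E|\widehat\omega_k-\omega_k(\mu)|\le8^k\Big(\frac{2k}n+\sqrt{\frac{4k}n}\,\Big).
\]
Fix a weakly dense sequence in $\mathcal M$. Let $\widehat\mu$ be its first member for which $\max_{k\le K}|\omega_k(\widehat\mu)-\widehat\omega_k|$ is within $1/n$ of the infimum over $\mathcal M$. Then
\[
\max_{k\le K}|\omega_k(\widehat\mu)-\omega_k(\mu)|\le2\max_{k\le K}|\widehat\omega_k-\omega_k(\mu)|+\frac1n ,
\]
and Proposition~\ref{prop:stab} gives $\E\,\dW(\widehat\mu,\mu)\le C/K+(CK)^{2K}n^{-1/2}$. For $K=\lfloor\log n/(5\log\log n)\rfloor$ the second term is at most $n^{-1/10}$.
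\end{proof}

\section{Appendix}

\begin{lemma}\label{lem:contour}
Let $H$ be holomorphic in a neighborhood of $\{z\in\mathbb C^p:\|\Im z\|_\infty\le r\}$, and suppose that $\sup_{\|s\|_\infty\le r}|H(t+\ii s)|$ is integrable over $t\in\R^p$. Let $V:\R^p\to\R^p$ be smooth, with $\|V\|_\infty\le r$ and bounded first derivatives. Then
\[
\int H(t)\,dt=\int H(t+\ii V(t))\det(I+\ii\nabla V(t))\,dt .
\]
\end{lemma}
\begin{proof}
The form $H\,dz_1\wedge\cdots\wedge dz_p$ is closed. If $V$ has compact support, the identity follows from Stokes' theorem applied to the homotopy $t+\ii sV(t)$, $0\le s\le1$. In general, apply this to $\chi(t/R)V(t)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to $1$ near the origin. Then let $R\to\infty$ and use dominated convergence.
\end{proof}

The last lemma is a form of an estimate of Kong and Valiant \cite{KV}.

\begin{lemma}\label{lem:jackson}
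For probability measures $\mu,\nu$ on $[-2,2]$ and every integer $K\ge1$,
\[
\dW(\mu,\nu)\le\frac CK+C^K\max_{1\le k\le K}|m_k(\mu)-m_k(\nu)| .
\]
\end{lemma}
\begin{proof}
The left side is the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f$ with $f(0)=0$. By Jackson's theorem, such an $f$ is within $C/K$ of a polynomial of degree at most $K$ on $[-2,2]$. This polynomial is bounded by $C$ on $[-2,2]$, hence by $C^K$ on the unit circle, by the Bernstein--Walsh inequality. Its coefficients are therefore at most $C^K$ in modulus.
\end{proof}

\end{document}
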